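\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{geometry}
\usepackage{cite}
\usepackage{indentfirst}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{example}{Example}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
{\Large\bf Accuracy versus cancellation for powers of two-band matrices:\\[1mm] sharp bounds and optimal meshes}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vskip 0.3cm

{\bf Abstract.} The derivative with respect to a function $g$ can be discretized by a two-band matrix. If the increments of $g$ are distinct and nonzero, the powers of this matrix are given by explicit sums with terms of both signs. We ask how little cancellation these sums can contain when the accuracy of the discretization is prescribed. For the power $-1$ we solve this problem exactly, for every number of steps and for real increments of either sign with positive sum, and we find all extremal meshes. If the relative error in the integral of $g-g(a)$ is at most $\eps<1$, the infimum of the cancellation factor over all such meshes is $e^{1/\eps-1}$. For increasing $g$ and each power $\alpha\in(-1,1)$, $\alpha\neq0$, the logarithm of the corresponding infimum is asymptotic to $|\alpha|(1-\alpha)/(2\eps)$ as $\eps\to0$. We also find the sharp exponential growth rate of the least condition number of the eigenvector matrix. Geometric meshes, the usual choice in time-parallel solvers based on this matrix, are exponentially worse than the optimal ones.

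\section{Introduction}

Fractional integrals and derivatives of a function $f$ with respect to a function $g$ are powers of the operator $d/dg$ (see \cite{SKM}). Triangular matrices were used for discrete fractional calculus by Podlubny \cite{Podlubny}. Recently Kolokoltsov and Shishkina \cite{KS} proposed to replace $d/dg$ by a two-band matrix and then to take the power of that matrix.

We recall their construction, allowing an arbitrary partition $a=x_0<x_1<\dots<x_n=x$, $n\ge2$. Put
$$
\tau_j=g(x_{n-j+1})-g(x_{n-j}),\qquad a_j=1/\tau_j,\qquad j=1,\dots,n.
$$
We call $(\tau_1,\dots,\tau_n)$ a {\bf mesh} if the steps $\tau_j$ are real, nonzero and pairwise distinct, and their sum is positive. The mesh is {\bf positive} if all $\tau_j>0$, as happens for strictly increasing $g$. The matrix
\begin{equation}\label{A}
\mathcal A_n=\begin{pmatrix}
a_1&-a_1&&\\
&a_2&\ddots&\\
&&\ddots&-a_{n-1}\\
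&&&a_n
\end{pmatrix}
\end{equation}
acts on the vector $\mathbf f=(f(x_n),\dots,f(x_1))^\top$. By Theorems 6 and 7 of \cite{KS},
\begin{equation}\label{power}
\mathcal A_n^\alpha=\sum_{j=1}^n a_j^\alpha E_j,\qquad
(E_j)_{sm}=\frac{a_j}{a_m}\prod_{i=s,\ i\neq j}^{m}\frac{a_i}{a_i-a_j}\quad\text{for } s\le j\le m,
\end{equation}
where $E_j$ is the spectral projection belonging to $a_j$, and the other entries of $E_j$ vanish.

The matrix $\mathcal A_n$ approximates $d/dg$ well when the steps are small, but the terms in \eqref{power} are large when the steps are close to each other. Our question is: {\it for a given accuracy, which mesh makes the cancellation in \eqref{power} least, and how large is it then?}

To make this precise, put
$$
N=n-1,\qquad T=\sum_j\tau_j,\qquad Q=\sum_j\tau_j^2,\qquad h=\max_j\tau_j,\qquad
\eps_1=\frac hT,\qquad \eps_2=\frac Q{T^2}.
$$
The number $\eps_1$ is the relative size of the largest step. The number $\eps_2$ is an actual relative error: for $f=g-g(a)$ the first coordinate of $\mathcal A_n^{-1}\mathbf f$ is $(T^2+Q)/2$ instead of $T^2/2$. Next, let
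\begin{equation}\label{w}
w_j=\prod_{i\neq j}\frac{a_i}{a_i-a_j},\qquad \Lambda=\sum_{j=1}^n|w_j|.
\end{equation}
The $(1,n)$ entry of $\mathcal A_n^\alpha$ is $\tau_n\sum_j w_ja_j^{1+\alpha}$. Its {\bf cancellation factor}
\begin{equation}\label{K}
K_\alpha=\sum_j|w_ja_j^{1+\alpha}|\Big/\Big|\sum_j w_ja_j^{1+\alpha}\Big|
\end{equation}
is the worst-case amplification of relative errors in the terms of the sum. Since $\sum_jw_j=1$, we have $K_{-1}=\Lambda$.

The main result is that every mesh satisfies
\begin{equation}\label{intro}
\frac Th\le 1+N\tanh\frac{\ln\Lambda}{2N},\qquad\qquad
\frac{T^2}Q\le 1+N\tanh\frac{\ln\Lambda}{N}.
\end{equation}
For each $n\ge2$ and each $\Lambda>1$, each of these inequalities becomes an equality for exactly one mesh, up to scaling and the order of the steps.

The closest earlier work concerns time-parallel solvers. The matrix \eqref{A} is that of the implicit Euler method with variable steps, and Maday and R{\o}nquist \cite{MR} proposed to diagonalize it in order to compute all time steps at once. Gander, Halpern, Ryan and Tran \cite{GHRT} balanced the truncation and rounding errors within the family of geometric meshes; see \cite{GHRR} for the trapezoidal rule. The survey \cite{ParaDiag} reports a practical limit of 20--30 steps. It also records a suggestion of Higham to use random steps, which gave no advantage in first experiments. Liu, Wang, Wu and Zhou \cite{LWWZ} obtained polynomial conditioning by passing to a matrix that is not triangular. To our knowledge, the optimization of \eqref{A} over all meshes has not been carried out before. Sums of the form \eqref{power} also occur as weights in the generalized convolution quadrature of \cite{LS}.

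The quantity $\Lambda$ is also the stability constant of polynomial extrapolation from the nodes $a_j$ to $0$. For nodes in a fixed interval it is minimized by the Chebyshev extremal points (Hoel and Levine \cite{HL}). Krebsbach, Trauzettel and Calzona \cite{KTC} studied the minimum of the product of the nodes when $\Lambda$ and the least node are given. The constraints in \eqref{intro} are different, and so are the extremal nodes.

Our proof joins two known tools. The first is Stieltjes' solution of the inverse problem for a discrete string, in the form used by Beals, Sattinger and Szmigielski \cite{BSS} for Camassa--Holm peakons. The second is the formula of Leinster and Willerton \cite{LW} for the magnitude of a finite subset of the line. We prove both in the form that we need. The second inequality in \eqref{intro} resembles the thermodynamic uncertainty bound of Barato and Seifert \cite{BS} for cyclic Markov chains, which we do not use.

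In the second section we consider geometric meshes as an example. The third section attaches a system of points on a line to each mesh. The fourth section proves \eqref{intro} and describes the extremal meshes. The fifth section treats the powers $\alpha\in(-1,1)$, $\alpha\ne0$, on positive meshes. In the sixth section we determine the growth rate of the least condition number of the eigenvector matrix.

\section{Illustrative example: geometric meshes}

The numbers $w_j$ are the values at $0$ of the Lagrange basis polynomials for the nodes $a_j$. Hence they are the only numbers such that
\begin{equation}\label{lagr}
\sum_{j=1}^n w_jp(a_j)=p(0)\qquad\text{for all polynomials $p$ with }\deg p\le N.
\end{equation}

Let $\tau_j=q^{j-1}$, $0<q<1$. By \eqref{lagr}, the polynomial $\sum_jw_jz^{j-1}$ equals $1$ at $z=1$ and vanishes at $z=q^{-1},\dots,q^{-N}$. So it is $\prod_{k=1}^N(1-q^kz)/(1-q^k)$. Its coefficients alternate in sign, and taking $z=-1$ gives a formula familiar from Richardson extrapolation (see \cite{Sidi}):
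\begin{equation}\label{geo}
\Lambda=\prod_{k=1}^{N}\frac{1+q^k}{1-q^k}.
\end{equation}

For $n=2$ we get $\Lambda=(1+q)/(1-q)$ and
$$
\frac Th=1+q=1+\tanh\frac{\ln\Lambda}2,\qquad \frac{T^2}Q=1+\frac{2q}{1+q^2}=1+\tanh\ln\Lambda .
$$
Thus both relations in \eqref{intro} are equalities for two positive steps. For fine geometric meshes we have the following estimate.

\begin{prop}\label{Pgeo}
For geometric meshes, uniformly in $n$ and $q$,
$$
\ln\Lambda\ge\Big(\frac{\pi^2}8-o(1)\Big)\frac1{\eps_2}\qquad\text{as }\eps_2\to0.
$$
\end{prop}
\begin{proof}
Write $q=e^{-2\eta}$, $y_0=\tanh\eta$, $y_1=\tanh n\eta$. Summing the progressions for $T$ and $Q$, we find $\eps_2=y_0/y_1$. The function
$$
\psi(y)=\frac{\ln(1/y)}{1-y^2}=\frac12\int_0^1\frac{dt}{1-t+ty^2}
$$
decreases on $(0,1)$, and its integral over $(0,1)$ is $\pi^2/8$. By \eqref{geo},
$$
\ln\Lambda=\sum_{k=1}^N\ln\coth k\eta\ge\int_1^n\ln\coth t\eta\,dt
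=\frac{y_1}\eta\int_{\eps_2}^1\psi(y_1y)\,dy\ge\frac{\tanh\eta}{\eta\,\eps_2}\int_{\eps_2}^1\psi(y)\,dy.
$$
Since $\tanh\eta\le\eps_2$, the ratio $(\tanh\eta)/\eta$ tends to $1$.
\end{proof}

We shall see that over all meshes the constant $\pi^2/8=1.23\ldots$ is replaced by $1$.

\section{From a mesh to a system of points on a line}

For real numbers $0=t_0<t_1<\dots<t_N$ and $\ell=1,2$, put
$$
R_\ell=\big(e^{-\ell|t_i-t_k|}\big)_{i,k=0}^N,\qquad \theta_k=t_k-t_{k-1},\qquad \one=(1,\dots,1)^\top.
$$
In this section we represent the steps of a mesh as the eigenvalues of $SR_1$, where $S$ is diagonal and $t_N$ is arbitrarily close to $\ln\Lambda$. We begin with the formula from \cite{LW}.

\begin{lemma}\label{Lmag}
The matrix $R_\ell$ is positive definite. With $\gamma_k=e^{-\ell\theta_k}$ we have
\begin{equation}\label{inv}
v^\top R_\ell^{-1}v=v_0^2+\sum_{k=1}^N\frac{(v_k-\gamma_kv_{k-1})^2}{1-\gamma_k^2},\qquad
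\one^\top R_\ell^{-1}\one=1+\sum_{k=1}^N\tanh\frac{\ell\theta_k}2.
\end{equation}
\end{lemma}
\begin{proof}
Let $Z_0,\dots,Z_N$ be independent standard normal variables. Put $X_0=Z_0$ and $X_k=\gamma_kX_{k-1}+(1-\gamma_k^2)^{1/2}Z_k$. Then $X=LZ$ with an invertible triangular matrix $L$, and the covariance matrix $LL^\top$ is $R_\ell$. So $v^\top R_\ell^{-1}v=|L^{-1}v|^2$, which is the first formula. The second follows because $(1-\gamma_k)/(1+\gamma_k)=\tanh(\ell\theta_k/2)$.
\end{proof}

The next lemma is a version of the inverse spectral construction in \cite{BSS}.

\begin{lemma}\label{Lrep}
Fix a mesh. For a dense set of probability vectors $\mu=(\mu_1,\dots,\mu_n)$ with positive entries, there exist points $0=t_0<\dots<t_N$ and a real matrix $S={\rm diag}(\sigma_0,\dots,\sigma_N)$ such that $SR_1$ has the eigenvalues $\tau_1,\dots,\tau_n$ and
\begin{equation}\label{length}
e^{2t_N}=\sum_{j=1}^n\frac{w_j^2}{\mu_j}.
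\end{equation}
\end{lemma}
\begin{proof}
We identify real polynomials of degree at most $N$ with functions on $\{a_1,\dots,a_n\}$. On this space consider the forms
$$
\langle p,u\rangle=\sum_j\mu_jp(a_j)u(a_j),\qquad [p,u]=\sum_j\mu_ja_jp(a_j)u(a_j).
$$
The first is an inner product, and the second may be indefinite. By the Cauchy--Binet formula, the determinant of the second form on $1,z,\dots,z^{m-1}$ is
$$
\sum_{I\subset\{1,\dots,n\},\ |I|=m}\ \prod_{j\in I}\mu_ja_j\prod_{i,j\in I,\ i<j}(a_i-a_j)^2 .
$$
This is a nonzero homogeneous polynomial in $\mu$. So for a dense set of $\mu$ it does not vanish for any $m=1,\dots,n$. For such $\mu$, orthogonalization gives polynomials $P_0,\dots,P_N$ with $\deg P_k=k$, $[P_k,P_k]\neq0$, and $[P_k,u]=0$ for $\deg u<k$.

If $\deg p\le k$, then $p(z)=p(0)+zu(z)$ with $\deg u<k$, and therefore $\langle P_k,p\rangle=p(0)\langle P_k,1\rangle$. The choice $p=P_k$ shows that $P_k(0)\neq0$. We normalize $P_k(0)=1$ and put $\rho_k=\langle P_k,P_k\rangle^{1/2}$. Then $\rho_0=1$ and
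\begin{equation}\label{repr}
\langle P_k,p\rangle=\rho_k^2\,p(0),\qquad \deg p\le k.
\end{equation}
In particular,
$$
\rho_{k-1}^2-\rho_k^2=\langle P_{k-1}-P_k,P_{k-1}-P_k\rangle>0 .
$$
Hence the numbers $t_k=-\ln\rho_k$ increase strictly from $t_0=0$. The basis $u_k=P_k/\rho_k$ has $\langle u_i,u_k\rangle=\rho_k/\rho_i$ for $i\le k$, so its Gram matrix is $R_1$.

Comparing \eqref{repr} for $k=N$ with \eqref{lagr}, we get $\mu_jP_N(a_j)=\rho_N^2w_j$. Thus $\rho_N^2=\rho_N^4\sum_jw_j^2/\mu_j$, which is \eqref{length}.

Finally, define an operator $\mathcal T$ by $(\mathcal Tp)(a_j)=\tau_jp(a_j)$. Its eigenvalues are the $\tau_j$, and $[\mathcal Tp,u]=\langle p,u\rangle$. Put $\sigma_i=1/[u_i,u_i]$. Since the $u_i$ are orthogonal for $[\cdot,\cdot]$,
$$
\mathcal Tu_k=\sum_i\sigma_i[\mathcal Tu_k,u_i]\,u_i=\sum_i\sigma_i(R_1)_{ik}\,u_i .
$$
So $SR_1$ is the matrix of $\mathcal T$ in this basis.
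\end{proof}

\section{Sharp bounds and extremal meshes}

We first define the meshes that will turn out to be extremal. For $0<r<1$ let
$$
\chi(\varphi)=2\arctan\Big(\frac{1+r}{1-r}\tan\frac\varphi2\Big),\qquad 0\le\varphi<\pi,\qquad \chi(\pi)=\pi .
$$
This is an increasing bijection of $[0,\pi]$. For $\ell\in\{1,2\}$, the equations
\begin{equation}\label{phase}
N\varphi_j+\ell\chi(\varphi_j)=(j+\ell-2)\pi,\qquad j=1,\dots,n,
\end{equation}
determine angles $0\le\varphi_1<\dots<\varphi_n<\pi$. Here $\varphi_1=0$ for $\ell=1$, and $\varphi_1>0$ for $\ell=2$. We denote by $\mathcal M_\ell(n,r)$ the positive mesh with steps
\begin{equation}\label{mesh}
\tau_j=\frac1{1-2r\cos\varphi_j+r^2},\qquad j=1,\dots,n.
\end{equation}
Note that $\eps_1$, $\eps_2$ and $\Lambda$ do not change when the steps are permuted or multiplied by a common positive factor.

\begin{theorem}\label{Tmain}
Let $n\ge2$, $N=n-1$ and $\ell\in\{1,2\}$. Then
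\begin{enumerate}
\item every mesh with $n$ steps, positive or not, satisfies
\begin{equation}\label{main}
\frac1{\eps_\ell}\le1+N\tanh\frac{\ell\ln\Lambda}{2N};
\end{equation}
\item for each $r\in(0,1)$ the mesh $\mathcal M_\ell(n,r)$ has $\Lambda=r^{-N}$ and gives equality in \eqref{main};
\item a mesh with $\Lambda>1$ that gives equality in \eqref{main} coincides with $\mathcal M_\ell(n,\Lambda^{-1/N})$, up to a positive factor and a permutation.
\end{enumerate}
\end{theorem}
\begin{proof}
1. Take $\mu$, $t_k$ and $S$ from Lemma \ref{Lrep}, and let $\sigma=S\one$. We have
\begin{equation}\label{traces}
T={\rm tr}\,SR_1=\one^\top\sigma,\qquad Q={\rm tr}\,(SR_1)^2=\sigma^\top R_2\sigma .
\end{equation}
The symmetric matrix $R_1^{1/2}SR_1^{1/2}$ is similar to $SR_1$, so its largest eigenvalue is $h>0$. Hence $G=hR_1^{-1}-S$ is positive semidefinite, and $\one^\top G\one\ge0$ gives $T\le h\,\one^\top R_1^{-1}\one$. The Cauchy--Schwarz inequality and \eqref{traces} give $T^2\le Q\,\one^\top R_2^{-1}\one$. By Lemma \ref{Lmag} and the concavity of $\tanh$ on $[0,\infty)$, in both cases
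\begin{equation}\label{chain}
\frac1{\eps_\ell}\le\one^\top R_\ell^{-1}\one=1+\sum_{k=1}^N\tanh\frac{\ell\theta_k}2\le1+N\tanh\frac{\ell t_N}{2N}.
\end{equation}
Now let $\mu$ tend to $(|w_j|/\Lambda)_{j=1}^n$ within the dense set of Lemma \ref{Lrep}. By \eqref{length}, $t_N\to\ln\Lambda$, and \eqref{main} follows.

\medskip
2. Take equally spaced points $t_k=k\ln(1/r)$, put $\gamma=r^\ell$, and define $S={\rm diag}(\sigma)$ by $\sigma=R_\ell^{-1}\one$. By \eqref{inv}, the matrix $(1-\gamma^2)R_\ell^{-1}$ is tridiagonal, with diagonal $(1,1+\gamma^2,\dots,1+\gamma^2,1)$ and adjacent entries $-\gamma$. The same holds for $R_1$ with $r$ in place of $\gamma$. In particular,
$$
\sigma=\frac1{1+\gamma}\,(1,1-\gamma,\dots,1-\gamma,1)^\top .
$$

We first find the eigenvalues of $SR_1$. A number $\tau$ is an eigenvalue if and only if $R_1^{-1}v=\tau^{-1}Sv$ for some $v\neq0$. With
\begin{equation}\label{lam}
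\lambda=\frac{(1-r^2)(1-\gamma)}{(1+\gamma)\,\tau}
\end{equation}
this system reads
\begin{gather}
(1+r^2)v_k-r(v_{k-1}+v_{k+1})=\lambda v_k,\qquad 0<k<N,\label{inner}\\
(1-\gamma)(v_0-rv_1)=\lambda v_0,\qquad (1-\gamma)(v_N-rv_{N-1})=\lambda v_N.\label{bdry}
\end{gather}
Let $\varphi=\varphi_j$, $\chi=\chi(\varphi_j)$, $\lambda=|1-re^{i\varphi}|^2$, and
$$
v_k=\cos(k\varphi+\chi/2)\quad\text{if }\ell=1,\qquad v_k=\sin(k\varphi+\chi)\quad\text{if }\ell=2.
$$
Then \eqref{inner} holds. The definition of $\chi$ gives
$$
e^{i\chi/2}=\frac{e^{i\varphi/2}(1-re^{-i\varphi})}{\sqrt\lambda},\qquad e^{i\chi}=\frac{e^{i\varphi}-r}{1-re^{i\varphi}}.
$$
Therefore
\begin{align*}
v_0&=\frac{1-r}{\sqrt\lambda}\cos\frac\varphi2,& v_0-rv_1&={\rm Re}\,\big[e^{i\chi/2}(1-re^{i\varphi})\big]=\sqrt\lambda\cos\frac\varphi2&&(\ell=1),\\
v_0&=\frac{1-r^2}\lambda\sin\varphi,& v_0-rv_1&={\rm Im}\,\big[e^{i\chi}(1-re^{i\varphi})\big]=\sin\varphi&&(\ell=2).
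\end{align*}
In both cases $v_0\neq0$ and the first condition in \eqref{bdry} holds. By \eqref{phase}, $v_{N-k}=(-1)^{j-1}v_k$, so the second condition holds too. We have found $n$ distinct eigenvalues, and up to a common positive factor they are the numbers \eqref{mesh}. For the rest of this part, $\tau_j$ denotes these eigenvalues and $a_j=1/\tau_j$.

Next we compute $\eps_\ell$. By \eqref{traces}, $T=\one^\top R_\ell^{-1}\one$. For $\ell=2$ we also get $Q=T$. For $\ell=1$ the largest eigenvalue corresponds to $\varphi_1=0$, that is, to $\lambda=(1-r)^2$, and \eqref{lam} gives $h=1$. In both cases
$$
\frac1{\eps_\ell}=\one^\top R_\ell^{-1}\one=1+N\tanh\frac{\ell\ln(1/r)}2 .
$$

It remains to show that $\Lambda=r^{-N}$. We use the standard argument for persymmetric Jacobi matrices (cf. \cite{dBG}). The matrix $J=S^{-1/2}R_1^{-1}S^{-1/2}$ is symmetric and tridiagonal, with eigenvalues $a_j$. Its orthonormal eigenvectors $y^{(j)}$ are multiples of the vectors $S^{1/2}v$, so $|y_N^{(j)}|=|y_0^{(j)}|$. Put $c_j=\tau_jy_0^{(j)}y_N^{(j)}$. Then
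$$
\sum_jc_j=(J^{-1})_{0N}=\sigma_0r^N,\qquad \sum_jc_ja_j^k=(J^{k-1})_{0N}=0,\quad 1\le k\le N.
$$
By \eqref{lagr}, $c_j=\sigma_0r^Nw_j$. On the other hand, $\sum_j|c_j|=(J^{-1})_{00}=\sigma_0$. Hence $\Lambda=r^{-N}$.

\medskip
3. Suppose that equality holds in \eqref{main}, and take a sequence of vectors $\mu$ as at the end of part 1. The gaps $\theta_k$ stay bounded. By \eqref{chain} and the strict concavity of $\tanh$ on $[0,\infty)$, each of them tends to $(\ln\Lambda)/N>0$. So $R_1$ and $R_2$ tend to the positive definite matrices of part 2 with $r=\Lambda^{-1/N}$. Since $\sigma^\top R_2\sigma=Q$, the vectors $\sigma$ are bounded, and we may assume that they converge.

The limit matrix $SR_1$ still has the eigenvalues $\tau_j$, and for it the first inequality in \eqref{chain} is an equality. If $\ell=1$, then $\one^\top G\one=0$. As $G$ is semidefinite, $G\one=0$, that is, $\sigma=hR_1^{-1}\one$. If $\ell=2$, equality in the Cauchy--Schwarz inequality gives $\sigma=cR_2^{-1}\one$, where $c>0$ because $T>0$. In both cases $SR_1$ is a positive multiple of the matrix of part 2.
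\end{proof}

\begin{corollary}\label{Cmin}
Let $0<\eps<1$, $\ell\in\{1,2\}$ and $n>1/\eps$. Among meshes with $n$ steps and $\eps_\ell\le\eps$,
\begin{equation}\label{min}
\min\Lambda=\left(\frac{n-2+1/\eps}{n-1/\eps}\right)^{(n-1)/\ell}.
\end{equation}
If the number of steps is free, then
\begin{equation}\label{inf}
\inf_{\eps_1\le\eps}\Lambda=e^{2/\eps-2},\qquad\qquad \inf_{\eps_2\le\eps}\Lambda=e^{1/\eps-1}.
\end{equation}
The same values are obtained if only positive meshes are allowed.
\end{corollary}
\begin{proof}
Put $H=1/\eps-1$. By Theorem \ref{Tmain}, the least value of $\ln\Lambda$ is $(2N/\ell)\,{\rm artanh}(H/N)$, which gives \eqref{min}. This value decreases to $2H/\ell$ as $N\to\infty$. By \eqref{main}, no mesh with $n\le1/\eps$ has $\eps_\ell\le\eps$.
\end{proof}

\begin{remark}\label{Rchoice}
For $N\ge2H$ we have $N\,{\rm artanh}(H/N)=H+O(H^3/N^2)$. So for small $\eps$ and $n=\lceil\eps^{-3/2}\rceil$, the extremal mesh with $\eps_\ell=\eps$ already has $\ln\Lambda=2/(\ell\eps)+O(1)$.
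\end{remark}

\begin{example}
In double precision the unit roundoff is $2^{-53}$. If $\Lambda\le2^{53}$, then \eqref{main} gives $1/\eps_2\le1+53\ln2<38$. So such a mesh has a larger error $\eps_2$ than the partition with $38$ equal increments, however many steps it has. This applies to random steps as well.
\end{example}

\begin{example}
Let $g(x)=x^\beta$, $\beta>1$, and take the uniform partition of $[0,1]$, as in \cite{KS}. Then $T=1$ and $h\le\beta/n$. By \eqref{min}, $\liminf_{n\to\infty}\Lambda^{1/n}\ge(\beta+1)/(\beta-1)$.
\end{example}

\section{Cancellation in fractional powers: positive meshes}

In this section the mesh is positive and $\alpha\in(-1,1)$, $\alpha\neq0$. We show that $\Lambda$ controls the cancellation in $\mathcal A_n^\alpha$ and that $\eps_2$ controls the error. Both facts come from the partial fraction expansion
\begin{equation}\label{F}
F(z)=\prod_{j=1}^n\frac{a_j}{a_j+z}=\sum_{j=1}^n\frac{w_ja_j}{a_j+z}.
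\end{equation}

\begin{lemma}\label{LK}
The cancellation factor \eqref{K} satisfies
$$
\Lambda\le K_\alpha\le|\Gamma(-\alpha)|\,\big(T\max_ja_j\big)^{1+\alpha}\Lambda .
$$
\end{lemma}
\begin{proof}
All these quantities are symmetric in the steps, so we assume $a_1<\dots<a_n$. For $-1<\alpha<0$, termwise integration of \eqref{F} gives
\begin{equation}\label{Bal}
B_\alpha:=\sum_jw_ja_j^{1+\alpha}=-\frac{\sin\pi\alpha}\pi\int_0^\infty z^\alpha F(z)\,dz .
\end{equation}
Since $F(z)=O(z^{-2})$, this identity extends analytically to $-1<\alpha<1$. From $F(z)\ge e^{-Tz}$ we get $|B_\alpha|\ge T^{-1-\alpha}/|\Gamma(-\alpha)|$, and the upper bound follows.

Let $\alpha<0$. Keeping only the first factor of $F$ in \eqref{Bal}, we obtain $|B_\alpha|\le a_1^{1+\alpha}$. The numerator in \eqref{K} is at least $a_1^{1+\alpha}\Lambda$, so $K_\alpha\ge\Lambda$.

Let $\alpha>0$. Keeping the first two factors, we obtain $|B_\alpha|\le a_1a_2(a_2^\alpha-a_1^\alpha)/(a_2-a_1)$. Put $b_j=|w_j|a_j$ and $b=\sum_jb_j$. Since $\sum_jw_ja_j=0$, we have $b_1\le b/2$. Consequently
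$$
\sum_jb_ja_j^\alpha\ge\frac b2\,(a_1^\alpha+a_2^\alpha),\qquad
\Lambda=\sum_j\frac{b_j}{a_j}\le\frac b2\Big(\frac1{a_1}+\frac1{a_2}\Big).
$$
With $u=\frac12\ln(a_2/a_1)$, these estimates give
$$
\frac{K_\alpha}\Lambda\ge\frac{a_2^\alpha+a_1^\alpha}{a_2^\alpha-a_1^\alpha}\cdot\frac{a_2-a_1}{a_2+a_1}=\frac{\tanh u}{\tanh\alpha u}\ge1 .
$$
\end{proof}

For $f=g-g(a)$, the Riemann--Liouville operator of order $\alpha$ with respect to $g$ takes the value $T^{1-\alpha}/\Gamma(2-\alpha)$ at $x$. So the relative error of the matrix method on this function is
$$
\delta_\alpha=\left|\Gamma(2-\alpha)\,T^{\alpha-1}(\mathcal A_n^\alpha\mathbf f)_1-1\right|.
$$
To estimate it we use the known link between complete homogeneous symmetric polynomials and moments of sums of exponential variables (see \cite{BTT}, and \cite{BGOO} for fractional degrees).

\begin{lemma}\label{Lerr}
There are constants $c,C>0$, depending only on $\alpha$, such that every positive mesh satisfies
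$$
\Big|\delta_\alpha-\frac{|\alpha|(1-\alpha)}2\,\eps_2\Big|\le C\eps_2^{3/2},\qquad \delta_\alpha\ge c\,\eps_2 .
$$
\end{lemma}
\begin{proof}
For any mesh, $\mathcal A_n\one=(0,\dots,0,a_n)^\top$. Applying $E_j$ and using \eqref{power}, we get
\begin{equation}\label{Eone}
(E_j\one)_1=\frac{a_n}{a_j}(E_j)_{1n}=w_j .
\end{equation}
Put $\beta=1-\alpha$. Since $\mathcal A_n\mathbf f=\one$, it follows that $(\mathcal A_n^\alpha\mathbf f)_1=\sum_jw_ja_j^{-\beta}$.

Let $\xi_j$ be independent standard exponential variables. By \eqref{F}, the variable $X=\sum_j\tau_j\xi_j$ has the density $\sum_jw_ja_je^{-a_jt}$ on $t>0$. Hence $\mathbf EX^\beta=\Gamma(1+\beta)\sum_jw_ja_j^{-\beta}$. The variable $Y=X/T$ satisfies
$$
\mathbf EY=1,\qquad \mathbf E(Y-1)^2=\eps_2\le1,\qquad \mathbf E(Y-1)^4=3\eps_2^2+6T^{-4}\sum_j\tau_j^4\le9\eps_2^2 .
$$
The function $\Phi(y)=y^\beta-1-\beta(y-1)$ does not change sign on $[0,\infty)$, so $\delta_\alpha=\mathbf E|\Phi(Y)|$. For all $y\ge0$, with constants depending only on $\alpha$,
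$$
|\Phi(y)|=\frac{|\alpha|\beta}2(y-1)^2+O(|y-1|^3),\qquad |\Phi(y)|\ge c'\min\{(y-1)^2,1\},\quad c'>0.
$$
The first assertion now follows from $\mathbf E|Y-1|^3\le3\eps_2^{3/2}$. The second follows from the Paley--Zygmund inequality, which gives $\mathbf P\{(Y-1)^2\ge\eps_2/2\}\ge1/36$.
\end{proof}

We also need the range of the steps of an extremal mesh. If $\Lambda=r^{-N}\ge2$, Bernoulli's inequality and \eqref{mesh} give
\begin{equation}\label{range}
1-r\ge\frac1{2N},\qquad \frac1{4N^2}\le a_j\le4 .
\end{equation}

\begin{theorem}\label{Tfrac}
Fix $\alpha\in(-1,1)$, $\alpha\neq0$. Let $K_\alpha^*(\delta)$ be the infimum of $K_\alpha$ over all positive meshes, with any number of steps, for which $\delta_\alpha\le\delta$. Then
$$
\ln K_\alpha^*(\delta)=\frac{|\alpha|(1-\alpha)}{2\delta}\,\big(1+O(\sqrt\delta)\big),\qquad\delta\to0 .
$$
\end{theorem}
\begin{proof}
Put $k_\alpha=|\alpha|(1-\alpha)/2$. If $\delta_\alpha\le\delta$, Lemma \ref{Lerr} gives first $\eps_2=O(\delta)$ and then $k_\alpha\eps_2\le\delta+O(\delta^{3/2})$. By Lemma \ref{LK} and \eqref{inf}, $\ln K_\alpha\ge\ln\Lambda\ge1/\eps_2-1$. This proves the lower bound.

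Conversely, put $\eps=(1-C'\sqrt\delta)\,\delta/k_\alpha$ and take the mesh of Remark \ref{Rchoice} with $\ell=2$. If $C'$ is large enough and $\delta$ is small, Lemma \ref{Lerr} gives $\delta_\alpha\le\delta$. By \eqref{range}, $T\max_ja_j\le16n^3$. So Lemma \ref{LK} gives $\ln K_\alpha\le1/\eps+O(\ln(1/\eps))$.
\end{proof}

\begin{remark}
For the derivative of order $1/2$ the exponent is $1/(8\delta)$. The loss is caused by the spectral sum \eqref{power}. Formula \eqref{Bal}, which is of Balakrishnan type, gives the same entry of $\mathcal A_n^\alpha$ as an integral of a function of constant sign.
\end{remark}

\section{Condition number of the eigenvector matrix}

Time-parallel solvers use the whole decomposition $\mathcal A_n=VDV^{-1}$, $D={\rm diag}(a_1,\dots,a_n)$. For any mesh put
$$
\kappa=\inf_V\|V\|_\infty\|V^{-1}\|_\infty ,
$$
where the infimum is over all normalizations of the eigenvectors and $\|\cdot\|_\infty$ is the maximal absolute row sum. Unlike $\Lambda$, the number $\kappa$ depends on the order of the steps.

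We shall mix large and small steps, following the idea used by Lebedev and Finogenov \cite{LF} to stabilize Chebyshev iteration. If $i-1=\sum_{k\ge0}d_k2^k$ with $d_k\in\{0,1\}$, let $\nu(i)=\sum_{k\ge0}d_k2^{-k-1}$. The steps \eqref{mesh} are in {\bf van der Corput order} if the $\tau_i$ are listed by increasing $\nu(i)$.

\begin{theorem}\label{Tcond}
\begin{enumerate}
\item Every mesh has $\kappa\ge\Lambda$.
\item Let $\ell\in\{1,2\}$ and $r^{-N}\ge2$. The mesh $\mathcal M_\ell(n,r)$ in van der Corput order has $\kappa\le\Lambda\exp(C\ln^2n)$, where $C$ is an absolute constant.
\item For $\ell\in\{1,2\}$, with the infimum taken over meshes with any number of steps,
$$
\inf_{\eps_\ell\le\eps}\ln\kappa=\frac2{\ell\eps}+O\Big(\ln^2\frac1\eps\Big),\qquad\eps\to0 .
$$
The same holds if only positive meshes are allowed.
\end{enumerate}
\end{theorem}
\begin{proof}
1. The matrix $\sum_j{\rm sgn}(w_j)E_j$ has the form $V\,{\rm diag}(\pm1)\,V^{-1}$, so its norm is at most $\kappa$. By \eqref{Eone}, it maps $\one$ to a vector with first coordinate $\Lambda$.

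\medskip
2. Normalize the eigenvectors so that each row of $V^{-1}$ has absolute sum $1$. Since $(E_j)_{sm}=V_{sj}(V^{-1})_{jm}$, we obtain
\begin{equation}\label{kap}
\kappa\le\max_s\sum_{j,m}|(E_j)_{sm}|\le n^2\max_{j,s,m}|(E_j)_{sm}| .
\end{equation}
From now on we keep the labels of \eqref{mesh}, so that $a_1<\dots<a_n$. By \eqref{power} and \eqref{range}, each nonzero entry of the projection belonging to $a_j$ is at most
\begin{equation}\label{block}
16N^2\prod_{i\in I,\ i\neq j}\frac{a_i}{|a_i-a_j|}=16N^2\,r^{1-|I|}\exp\sum_{i\in I}U(i)
\end{equation}
in absolute value. Here $I\ni j$ is a set of labels that are consecutive in van der Corput order, and
$$
U(j)=0,\qquad U(i)=\ln\frac{a_i}{2|\cos\varphi_i-\cos\varphi_j|}\quad(i\neq j).
$$
The full sum satisfies $\sum_{i=1}^nU(i)=\ln(|w_j|/\Lambda)\le0$. We shall compare the sum over $I$ with it.

First we bound $U$. By \eqref{range}, $\chi'\le(1+r)/(1-r)\le4N$. So the left side of \eqref{phase} has derivative at most $9N$, and $|\varphi_i-\varphi_j|\ge\pi/(9N)$ for $i\ne j$. Hence
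$$
2\ge|\cos\varphi_i-\cos\varphi_j|\ge2\sin^2\frac{\varphi_i-\varphi_j}2\ge\frac2{81N^2}.
$$
Together with \eqref{range}, this gives $|U|\le M:=2\ln(9n)$. The ratio $a_i/|a_i-a_j|$ is monotone in $i$ on each side of $j$. Therefore the total variation of $U$ is at most $6M$.

Next we show that $I$ is evenly distributed. Let $d=\lceil\log_2n\rceil$. The numbers $\nu(1),\dots,\nu(n)$ are multiples of $2^{-d}$, so $I=\{i\le n:\ y'\le\nu(i)<y''\}$ for some multiples $y'<y''$ of $2^{-d}$ in $[0,1]$. Each of the intervals $[0,y')$ and $[0,y'')$ is a disjoint union of at most $d$ dyadic intervals. The condition that $\nu(i)$ lies in a dyadic interval of length $2^{-k}$ prescribes the residue of $i$ modulo $2^k$. With $y=y''-y'$, it follows that
$$
\big|\,|I\cap\{1,\dots,m\}|-my\,\big|\le2d,\qquad 1\le m\le n .
$$
Summation by parts now gives
$$
\sum_{i\in I}U(i)\le y\sum_{i=1}^nU(i)+2d\,(M+6M)\le14dM .
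$$
Since $r^{1-|I|}\le r^{-N}=\Lambda$, formulas \eqref{kap} and \eqref{block} yield $\kappa\le16n^4e^{14dM}\Lambda$.

\medskip
3. The lower bound follows from part 1 and \eqref{inf}. For the upper bound, apply part 2 to the mesh of Remark \ref{Rchoice}.
\end{proof}

\begin{remark}
By Proposition \ref{Pgeo} and part 1, a geometric mesh has $\ln\kappa\ge(\pi^2/8-o(1))/\eps_2$, whatever its ratio, its length and the order of its steps. So at equal error $\eps_2\to0$, the reordered meshes of Remark \ref{Rchoice} with $\ell=2$ reduce the condition number by a factor of at least $\exp\big((\pi^2/8-1-o(1))/\eps_2\big)$.
\end{remark}

\section{Conclusion}

We have found the exact relation between the accuracy of the two-band discretization of $d/dg$, measured by $\eps_1$ or $\eps_2$, and the cancellation factor $\Lambda$. The extremal meshes are given by the scalar equations \eqref{phase}. They are positive, so a nonmonotone $g$ cannot lower the minimum. For powers $0<|\alpha|<1$ on positive meshes, and for the condition number of the eigenvector matrix, we have found the sharp constant in the exponent but not the exact minimum. All these quantities describe worst-case amplification of errors, and the rounding errors in a particular computation may be smaller.

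Two questions remain open. The first is whether some order of the steps reduces the factor $\exp(C\ln^2n)$ in Theorem \ref{Tcond} to a power of $n$. The second is whether Theorem \ref{Tmain} has an exact analogue for the trapezoidal rule.

\end{document}
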